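# The strength of facility augmentation for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galli, Letchford and Miller introduced the homogeneous inequalities for the Simple Plant Location Problem, together with a lifting procedure called facility augmentation. We determine how far these reduce the worst-case integrality gap, over instances with non-negative costs and at most $N$ facilities and $N$ clients. As originally defined, they leave the gap at $(1+o(1))\ln N$, and at $1.463\ldots-o(1)$ for metric costs. If augmentation may also use auxiliary facilities that are never opened, the gap falls to $\Theta(\sqrt{\ln N})$. Up to a constant factor, this is optimal among all valid inequalities whose assignment coefficients are integers between $0$ and $\exp(\sqrt{\ln N})$. If clients may be copied as well, we obtain a tight trade-off between coefficient size and gap and, with enough copies, a complete linear description of the polytope. The results concern the strength of the inequalities, not their separation.

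## 1. Introduction

An instance of the *Simple Plant Location Problem* (SPLP) consists of a set $I$ of $m$ facilities, a set $J$ of $n$ clients, opening costs $f_i\ge0$ and assignment costs $c_{ij}\ge0$. One seeks a cheapest way to open some facilities and serve every client from an open one. The standard formulation, due to Balinski (1965), is

$$\min\ f^Ty+c^Tx \tag{1}$$

$$\text{s.t.}\quad \sum_{i\in I}x_{ij}=1\quad(j\in J) \tag{2}$$

$$0\le x_{ij}\le y_i\le1\quad(i\in I,\ j\in J), \tag{3}$$

with $x$ and $y$ integral. The convex hull $P(m,n)$ of the feasible solutions has many known valid inequalities of the form

$$\alpha^Tx\le\beta^Ty+\gamma,\qquad\alpha,\beta\ge0. \tag{4}$$

We call the $\alpha_{ij}$ *assignment coefficients* and the $\beta_i$ *facility coefficients*. Galli, Letchford, and Miller (2018) brought several classical families together under the name of *homogeneous inequalities* (HIs), and enlarged the class by *facility augmentation*.

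We ask how much of $P(m,n)$ these two ideas capture. Our measure is the worst-case integrality gap over instances with $m,n\le N$, which is about $\ln N$ for the linear programming (LP) relaxation. There are three answers.

- The HIs and augmented HIs, as originally defined, do not improve even the leading constant of the gap, for general or for metric costs (Theorem 5).

- Suppose that augmentation may use $O(mn)$ auxiliary facilities whose variables are fixed at zero. Then the gap is $\Theta(\sqrt{\ln N})$. More generally, if each client may be replaced by $K$ copies, the gap is
$$\Theta\left(\min\left\{\sqrt{\ln N},\ 1+\frac{\ln N}{\ln(K+1)}\right\}\right).$$
The gap has the same order if one adds *all* valid inequalities (4) with assignment coefficients in $\{0,\dots,K\}$, whatever their facility coefficients. This is our main result (Theorem 4).

- With enough auxiliary facilities and client copies, the augmented HIs and (2)–(3) describe $P(m,n)$ completely (Theorem 1).

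Finding the best right-hand side of an HI is already $\mathcal{NP}$-hard, and we make no algorithmic claims.

Section 2 reviews earlier work. Section 3 defines the families and proves the complete description. Upper and lower bounds on the gap are given in Sections 4 and 5, and Section 6 lists some open questions. The longer proofs are in the appendices.

We use the following notation. The optimal cost is OPT, and an *LP point* is a real solution of (2)–(3). For a family $\mathcal F$ of valid inequalities, $\operatorname{gap}(\mathcal F,N)$ is the least $G$ such that $\mathrm{OPT}\le G\,(f^Ty+c^Tx)$ for all instances with $m,n\le N$ and all LP points satisfying $\mathcal F$. We assume $N\ge3$. For a vector $v$ and a set $S$, we write $v(S)=\sum_{i\in S}v_i$.

## 2. Literature review

### 2.1. Valid inequalities

Early families of facets are due to Guignard (1980), Cornuéjols and Thizy (1982), Cho, Johnson, Padberg, and Rao (1983) and Cho, Padberg, and Rao (1983). Further families appear in Aardal (1998) and Cánovas, Landete, and Marín (2002), and a separation algorithm in Galli and Letchford (2021). Complete descriptions are known for three facilities and for three clients; see Lee (2026), who compares relaxations by volume.

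An HI, in the sense of Galli et al. (2018), is a valid inequality $\alpha_0x(E)\le\beta_0y(I')+\gamma$. Here $\alpha_0$ and $\beta_0$ are positive integers, and $E$ is the edge set of a connected bipartite graph between $I'\subseteq I$ and some of the clients. The circulant, odd cycle, $(p,q)$ and combinatorial inequalities are special cases. Facility augmentation lets a further facility stand for a set of existing ones. It receives the maximum of their assignment coefficients and the sum of their facility coefficients.

### 2.2. Integrality gaps

For general costs, the LP gap is logarithmic, as for set covering (see Hochbaum, 1982). For metric costs, let $\alpha_*=1.463\ldots$ be the solution of $\alpha_*=1+2e^{-\alpha_*}$. The instances of Guha and Khuller (1999) have LP gap approaching $\alpha_*$. Conversely, OPT is at most $\alpha_*$ times the LP value on every metric instance (Hajiaghayi, Mahdian, & Mirrokni, 2026, Theorem 1.1, building on work of Byrka et al. and of OpenAI).

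### 2.3. The strength of families of inequalities

Comparing families by their worst-case effect on the bound follows Goemans (1995). Negative results of this kind are known for capacitated facility location (Kolliopoulos & Moysoglou, 2013) and for minimum knapsack (Faenza, Malinović, Mastrolilli, & Svensson, 2018). We know of no previous analysis for the HIs, or for SPLP inequalities with bounded coefficients.

The closest work in method concerns the Hall ratio, which restricts the weights defining the fractional chromatic number to be binary. Dvořák, Ossona de Mendez, and Wu (2020) and Steiner (2024) showed that this restriction can lose an unbounded factor. Our lower bounds borrow their idea of a sparse random structure with parts on very different scales.

## 3. Facility augmentation revisited

In Section 3.1 we define three families of inequalities. In Section 3.2 we show that one of them describes the polytope.

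### 3.1. Bases and client copies

An inequality (4) is valid if and only if

$$\sum_{j\in J}\max_{i\in O}\alpha_{ij}\le\beta(O)+\gamma\qquad(\emptyset\ne O\subseteq I). \tag{5}$$

**Definition 1.** Let $B$ be a finite set, called the *base*. Let $(\hat\alpha,\hat\beta,\gamma)$ define a valid inequality (4) for the SPLP with facilities $B$ and clients $J$. Choose a non-empty set $S(i)\subseteq B$ for each $i\in I$. The resulting *augmentation* is the inequality (4) with

$$\alpha_{ij}=\max_{p\in S(i)}\hat\alpha_{pj},\qquad\beta_i=\hat\beta(S(i)).$$

The family $\mathcal D_r$ consists of the augmentations in which $|B|\le m$ and $\hat\beta$ takes at most $r$ distinct positive values.

An augmentation is valid, as one sees by applying (5) for the base to $\bigcup_{i\in O}S(i)$. Taking $B=I$, and $S(i)=\{i\}$ for the facilities that are not augmented, shows that $\mathcal D_1$ contains all HIs and augmented HIs of Galli et al. (2018). The outcome of repeated augmentation is dominated by a single augmentation of the original inequality.

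Next we let the base be larger than $I$, but require it to carry an HI with $\alpha_0=1$. Take client sets $J_p$ for $p\in B$ and a positive integer $\beta_0$, and put

$$\gamma=\max_{Q\subseteq B}\Big\{\Big|\bigcup_{p\in Q}J_p\Big|-\beta_0|Q|\Big\}. \tag{6}$$

Since $Q=\emptyset$ is allowed in (6), the sets $S(i)$ may now be empty. We obtain the valid inequality

$$\sum_{i\in I}\ \sum_{j\in\bigcup_{p\in S(i)}J_p}x_{ij}\ \le\ \beta_0\sum_{i\in I}|S(i)|\,y_i+\gamma. \tag{7}$$

This is the augmented HI that results from adding the members of $B$ to the instance as auxiliary facilities, and then fixing their variables at zero. We need not require connectivity, since (7) is the sum of the inequalities for the components.

**Definition 2.** Let $K$ be a positive integer. A member of $\mathcal A_K$ is obtained by replacing each client with $K$ copies, writing an inequality (7) for the copies, and substituting $x_{ij}$ for $x_{ij'}$ whenever $j'$ is a copy of $j$. The family $\mathcal C_K$ consists of all valid inequalities (4) with every $\alpha_{ij}\in\{0,\dots,K\}$ and with arbitrary real $\beta\ge0$ and $\gamma$.

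Thus $\mathcal A_1$ consists of the inequalities (7). We have $\mathcal A_K\subseteq\mathcal A_{K+1}$ and $\mathcal A_K\subseteq\mathcal C_K$.

We use (6), rather than formula (8) of Galli et al. (2018), because maximum coverage need not be concave in the number of sets. For example, take three disjoint 4-sets and a 6-set that meets each in two clients. One, two and three sets can cover 6, 8 and 12 clients, respectively.

### 3.2. A complete description

The idea is to cut a facility with coefficient $\beta_i$ into $\beta_i$ pieces, so that different facilities are cut independently. The product construction that does this resembles the partition systems of Feige (1998).

**Theorem 1.** *Every rational valid inequality for $P(m,n)$ is implied by (2), (3) and a single member of $\mathcal A_K$, for some $K$. Hence, for $K$ sufficiently large in terms of $m$ and $n$, the polytope $P(m,n)$ is the set of LP points satisfying $\mathcal A_K$.*

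**Proof.** Write the inequality as $\alpha^Tx\le\beta^Ty+\gamma$, with integer coefficients of any sign. We first normalise it.

If $\beta_i<0$, replace $y_i$ by 1. The result is valid, because a facility can always be opened, and it implies the original. Adding multiples of (2) then gives $\alpha\ge0$ and $\gamma\ge0$.

If $I_0=\{i:\beta_i=0\}$ is non-empty, let $a_j=\max_{i\in I_0}\alpha_{ij}$. Replace $\alpha_{ij}$ by $\max\{0,\alpha_{ij}-a_j\}$ and $\gamma$ by $\gamma-\sum_ja_j$. Applying (5) to $O\cup I_0$ and to $I_0$ shows that the new inequality is valid and has $\gamma\ge0$. Together with (2), it implies the old one. So we may assume that $\alpha_{ij}=0$ whenever $\beta_i=0$.

Let $U=\prod_{i:\beta_i>0}\{1,\dots,\beta_i\}$, and let $a\ge1$ be an integer upper bound on the $\alpha_{ij}$. Give each client $K=a|U|$ copies, indexed by $(z,u)\in\{1,\dots,a\}\times U$. Let $B=\{(i,v):1\le v\le\beta_i\}$. The set $J_{(i,v)}$ contains copy $(z,u)$ of client $j$ exactly when $z\le\alpha_{ij}$ and $u_i=v$.

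For $Q\subseteq B$ and $u\in U$, let $O_u=\{i:(i,u_i)\in Q\}$. Reading an empty maximum as zero, (5) gives

$$\Big|\bigcup_{p\in Q}J_p\Big|=\sum_{u\in U}\sum_{j\in J}\max_{i\in O_u}\alpha_{ij}\le\sum_{u\in U}\big(\beta(O_u)+\gamma\big)=|U|\,|Q|+|U|\gamma.$$

So, with $\beta_0=|U|$, the maximum in (6) is at most $|U|\gamma$. Let $S(i)$ consist of the $\beta_i$ pairs $(i,v)$. The resulting member of $\mathcal A_K$ has coefficients $|U|\alpha_{ij}$ and $|U|\beta_i$, and therefore implies our inequality. The last assertion holds because $P(m,n)$ is defined by finitely many rational inequalities. □

## 4. Upper bounds on the gap

Theorem 1 may use a huge number of copies. We now show what can be achieved with few copies, or with none. Throughout this section, $(x,y)$ is an LP point of cost $Z$. For $O\subseteq I$, possibly empty, define

$$\rho_j=\min_{i\in I}(f_i+c_{ij}),\qquad d_j(O)=\min\Big\{\rho_j,\ \min_{i\in O}c_{ij}\Big\},\qquad d(O)=\sum_{j\in J}d_j(O).$$

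Client $j$ can be served on its own at cost $\rho_j$, so $\mathrm{OPT}\le f(O)+d(O)$. Also $\rho_j\le\sum_ix_{ij}(f_i+c_{ij})\le Z$. In particular, $Z=0$ implies $\mathrm{OPT}=0$, and we assume $Z>0$.

### 4.1. Two lemmas

The first lemma is standard randomised rounding (Raghavan & Thompson, 1987).

**Lemma 1.** *For every $O\subseteq I$ and $\lambda\ge1$, we have $\mathrm{OPT}\le f(O)+\lambda Z+e^{-\lambda}d(O)$.*

**Proof.** Let $O'$ contain each facility $i$ independently with probability $\min\{1,\lambda y_i\}$. Fix $j$ and $z\ge0$, and put $u=\sum_{i:c_{ij}>z}x_{ij}$. The probability that $O'$ contains no $i$ with $c_{ij}\le z$ is at most $e^{-\lambda(1-u)}$. By convexity, this is at most $u+e^{-\lambda}$. Integrating over $0\le z<d_j(O)$ gives

$$\mathbb E\,d_j(O\cup O')\le\sum_ic_{ij}x_{ij}+e^{-\lambda}d_j(O).$$

Now sum over $j$ and use $\mathbb Ef(O')\le\lambda f^Ty$. □

Taking $O=\emptyset$ and $\lambda=\ln N$ recovers the bound $1+\ln N$ for the LP relaxation.

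The second lemma replaces the product construction of Theorem 1 by a random sample from it.

**Lemma 2.** *Let $0<\varepsilon\le1/2$. Let $\beta_0\ge1$ and $b_i\ge0$ be integers with $b(I)\le\varepsilon\exp(\varepsilon^2\beta_0/2)$. Let $0\le g_{ij}\le\pi_j\le1$, with $g_{ij}=\pi_j$ whenever $b_i=0$. Suppose that $(x,y)$ satisfies the members of $\mathcal A_K$ whose base has size $b(I)$. Then some $O\subseteq\{i:b_i>0\}$ satisfies*

$$\beta_0\,b(O)+K\sum_{j\in J}\min\Big\{\pi_j,\ \min_{i\in O}g_{ij}\Big\}\le(1+\varepsilon)\big(\beta_0\,b^Ty+K\,g^Tx\big)+1. \tag{8}$$

**Proof.** Let $V$ be the minimum of the left-hand side over all such $O$. Put $S(i)=\{(i,v):1\le v\le b_i\}$ and $B=\bigcup_iS(i)$.

Each copy of each client $j$ draws a threshold $\theta\in[0,1)$ and, for each $i$ with $b_i>0$, a label $u_i\in\{1,\dots,b_i\}$. All draws are uniform and independent. The copy is *active* if $\theta<\pi_j$. An active copy is placed in $J_{(i,u_i)}$ for every $i$ with $g_{ij}\le\theta$; note that such an $i$ has $b_i>0$. Inactive copies are placed nowhere.

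For $Q\subseteq B$, let $X_Q$ be the number of active copies outside $\bigcup_{p\in Q}J_p$. Let $W=\min_Q\{\beta_0|Q|+X_Q\}$. The constant (6) is the number of active copies minus $W$. So, by (2), the corresponding member of $\mathcal A_K$ reads

$$W\le\beta_0\,b^Ty+\sum_{\text{active copies}}\ \sum_{i:\,g_{ij}>\theta}x_{ij}.$$

A copy with $g_{ij}>\theta$ is automatically active. Taking expectations therefore gives

$$\mathbb EW\le\beta_0\,b^Ty+K\,g^Tx. \tag{9}$$

We now bound $\mathbb EW$ from below. Fix $Q$. The labels of a copy define a random set $O=\{i:(i,u_i)\in Q\}$. Its distribution is the same for all copies, and $\mathbb E\,b(O)=|Q|$. The copy counts towards $X_Q$ exactly when $\theta<\min\{\pi_j,\min_{i\in O}g_{ij}\}$. Hence $\beta_0|Q|+\mathbb EX_Q\ge V$.

Put $s=-\ln(1-\varepsilon)$, so that $\varepsilon+\varepsilon^2/2\le s\le\varepsilon+\varepsilon^2$. As $X_Q$ is a sum of independent indicators, $\mathbb Ee^{-sX_Q}\le e^{-\varepsilon\mathbb EX_Q}$. By Jensen's inequality,

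$$e^{-s\mathbb EW}\le\mathbb Ee^{-sW}\le\sum_{Q\subseteq B}e^{-s\beta_0|Q|-\varepsilon(V-\beta_0|Q|)}=e^{-\varepsilon V}\big(1+e^{-(s-\varepsilon)\beta_0}\big)^{b(I)}\le e^{-\varepsilon V+\varepsilon}.$$

Thus $V\le(1+\varepsilon)\mathbb EW+1$, and (9) completes the proof. □

### 4.2. The gap of the augmented inequalities

One application of Lemma 2 controls the clients whose cost is near a given threshold. We apply it at $T$ thresholds, and use Lemma 1 to bridge all the intervals between them at once.

**Theorem 2.** *Let $\beta_0=\lceil8\ln(6mn)\rceil$. Suppose that $(x,y)$ satisfies the members of $\mathcal A_K$ whose base has size at most $3mn$. Then, for every positive integer $T$,*

$$\mathrm{OPT}\le\Big(7T+1+\max\Big\{0,\ \frac{\ln n}{T}+\ln\frac{\beta_0}{K}\Big\}\Big)Z.$$

*In particular, for $K=1$ the gap is $O\big(\sqrt{\ln n}+\ln\ln(6mn)\big)$.*

**Proof.** Fix $w\in[Z/n,Z]$ and put $v=Kw/\beta_0$. Let $\pi_j=\min\{1,\rho_j/(2v)\}$ if $\rho_j>2w$, and $\pi_j=0$ otherwise. Let

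$$g_{ij}=\min\{\pi_j,\ c_{ij}/v\},\qquad b_i=\min\{\lfloor f_i/w\rfloor,\ 3n\}.$$

If $b_i=0$ and $\rho_j>2w$, then $c_{ij}\ge\rho_j-f_i>\rho_j/2$, so $g_{ij}=\pi_j$. Moreover, $b(I)\le3mn\le\frac12e^{\beta_0/8}$. Thus Lemma 2 applies with $\varepsilon=1/2$. Multiplying (8) by $w/\beta_0$, we obtain a set $O$ with

$$w\,b(O)+\sum_{j:\rho_j>2w}\min\Big\{v,\ \frac{\rho_j}2,\ \min_{i\in O}c_{ij}\Big\}\le\frac32Z+\frac w{\beta_0}\le2Z.$$

It follows that $b(O)\le2n$. So every $i\in O$ has $b_i=\lfloor f_i/w\rfloor\ge1$, and hence $f_i\le2wb_i$. Consequently,

$$f(O)\le4Z,\qquad\sum_{j:\rho_j>2w}\min\{2v,\ d_j(O)\}\le4Z. \tag{10}$$

Now let $w_t=Zn^{-t/T}$ for $t=0,\dots,T$. For $t\ge1$, let $v_t$ and $O_t$ be the number and the set obtained above from $w=w_t$. Put

$$O^*=O_1\cup\dots\cup O_T,\qquad\Gamma=\max\{1,\ n^{1/T}\beta_0/K\}.$$

The clients with $d_j(O^*)\le2w_T$ contribute at most $2Z$ to $d(O^*)$. Any other client satisfies $2w_t<d_j(O^*)\le2w_{t-1}$ for some $t\ge1$. For this $t$ we have $\rho_j>2w_t$ and $w_{t-1}\le\Gamma v_t$, so that

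$$d_j(O^*)\le\Gamma\min\{2v_t,\ d_j(O_t)\}.$$

By (10), $f(O^*)\le4TZ$ and $d(O^*)\le2Z+4T\Gamma Z\le6T\Gamma Z$. Lemma 1 with $\lambda=1+\ln\Gamma$ now gives $\mathrm{OPT}\le(7T+1+\ln\Gamma)Z$. For the last assertion, take $T=1+\lfloor\sqrt{\ln n}\rfloor$. □

Lemma 2 also yields an approximate form of Theorem 1 with polynomially many copies.

**Proposition 1.** *For $0<\varepsilon\le1/2$, there is a $K=O(m\varepsilon^{-3}\ln(m/\varepsilon))$ such that $\mathrm{OPT}\le(1+4\varepsilon)Z$ whenever $(x,y)$ satisfies $\mathcal A_K$.*

**Proof.** Let $\beta_0$ be the least positive integer with $8\beta_0m^2\le\varepsilon^2\exp(\varepsilon^2\beta_0/2)$, so that $\beta_0=O(\varepsilon^{-2}\ln(m/\varepsilon))$. Let $K=\lceil\beta_0m/\varepsilon\rceil$ and $w=\beta_0Z/K\le\varepsilon Z/m$. Apply Lemma 2 with

$$\pi_j=\rho_j/Z,\qquad g_{ij}=\min\{\pi_j,\ c_{ij}/Z\},\qquad b_i=\min\{\lfloor f_i/w\rfloor+1,\ 4K\}.$$

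Multiplying (8) by $Z/K$ gives

$$w\,b(O)+d(O)\le(1+\varepsilon)(Z+wm)+Z/K\le(1+4\varepsilon)Z.$$

Since $4Kw\ge4Z$, no $i\in O$ has $b_i=4K$. Hence $f(O)\le w\,b(O)$. □

## 5. Lower bounds on the gap

In Section 5.1 we show that Theorem 2 has the right order of growth. In Section 5.2 we show that it fails without auxiliary facilities. Both proofs use an expansion lemma, given in Appendix A.

### 5.1. Bounded assignment coefficients

**Theorem 3.** *There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and $K\ge1$,*

$$\operatorname{gap}(\mathcal C_K,N)\ge\frac1{304}\left\lfloor\frac14\min\Big\{\sqrt{\ln N},\ \frac{\ln N}{\ln(K+1)}\Big\}\right\rfloor.$$

**Proof.** See Appendix B. □

We can now prove the main result.

**Theorem 4.** *For all $N\ge3$ and $K\ge1$, both $\operatorname{gap}(\mathcal A_K,N)$ and $\operatorname{gap}(\mathcal C_K,N)$ are*

$$\Theta\left(\min\left\{\sqrt{\ln N},\ 1+\frac{\ln N}{\ln(K+1)}\right\}\right),$$

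*with absolute implied constants. In particular, $\operatorname{gap}(\mathcal A_1,N)=\Theta(\sqrt{\ln N})$.*

**Proof.** We have $1\le\operatorname{gap}(\mathcal C_K,N)\le\operatorname{gap}(\mathcal A_K,N)$, so Theorem 3 gives the lower bounds.

Theorem 2 gives the upper bound $O(\sqrt{\ln N})$ for every $K$. This suffices if $K<\lceil8\ln(6N^2)\rceil^2$, because then $\ln N/\ln(K+1)=\Omega(\sqrt{\ln N})$. For larger $K$, take $T=\lceil2\ln N/\ln K\rceil$. Then $n^{1/T}$ and $\beta_0$ are both at most $\sqrt K$, and Theorem 2 gives the bound $7T+1$. □

Thus, in the worst case, the inequalities (7) are within a constant factor of the whole family $\mathcal C_K$, for every $K\le\exp(\sqrt{\ln N})$. A bounded gap requires $K=N^{\Omega(1)}$.

### 5.2. Augmentation without auxiliary facilities

**Theorem 5.** *Let $r=r(N)\ge1$ be an integer with $r=o(\ln N/\ln\ln N)$. Then*

$$\operatorname{gap}(\mathcal D_r,N)=(1+o(1))\ln N.$$

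*When restricted to metric instances, the gap tends to $\alpha_*$. In particular, both statements hold for the HIs and augmented HIs of Galli et al. (2018).*

**Proof.** The upper bounds already hold for the LP relaxation, by Lemma 1 and the result of Hajiaghayi et al. (2026) quoted in Section 2.2. For the lower bounds, see Appendix C. □

The size of the base is therefore decisive. Bases of size $m$ leave the gap at about $\ln N$, whereas bases of size $3mn$ reduce it to $O(\sqrt{\ln N})$.

## 6. Conclusion

Facility augmentation becomes much stronger once its base is separated from the facilities of the instance. Applied to HIs, it then lowers the gap from logarithmic to $\Theta(\sqrt{\ln N})$. With client copies, it matches all inequalities of the same coefficient size, up to a constant factor in the worst case, and it eventually yields every facet.

We do not know the gap of $\mathcal A_1$ on metric instances. Nor do we know whether the term $\ln\ln(6mn)$ in Theorem 2 is needed when $m$ is very large. On the practical side, Lemma 2 builds the coefficients of its inequalities from the costs alone, and it would be worth testing whether this leads to useful cuts.

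## Appendix A. An expansion lemma

In the appendices we use Hoeffding's inequality and the Chernoff bound. The latter states that $\Pr[X\le(1-\delta)\mathbb EX]\le\exp(-\delta^2\mathbb EX/2)$ for a sum $X$ of independent indicators. The next lemma is a standard property of sparse random bipartite graphs.

**Lemma 3.** *Suppose that at most $N$ clients independently draw lists of $d$ entries. Each entry is either blank or a facility not yet on that list. Given the earlier entries, it equals any particular facility with probability at most $\varphi$. Let $I'(j)$ be the set of facilities listed by $j$. Let $\ell\ge2\ln N$ and $s\ge1$ be integers with $8d^2s\varphi\le\ell$. Then the following hold with probability at least $1-2/N$.*

(a) *For every set $X$ of at most $s$ clients, there are pairwise disjoint sets $P_j\subseteq I'(j)$, $j\in X$, with $|I'(j)\setminus P_j|\le\ell$.*

(b) *For every set $F$ of at most $\ell s$ facilities, there are pairwise disjoint sets $P_j\subseteq I'(j)\cap F$, one for each client, with $|(I'(j)\cap F)\setminus P_j|\le2\ell$.*

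**Proof.** Fix $k\le s$ clients and reveal their $dk$ entries in turn. Each entry repeats an earlier facility with conditional probability at most $ds\varphi$. The probability of at least $\ell k$ repeats is therefore at most

$$\binom{dk}{\ell k}(ds\varphi)^{\ell k}\le\Big(\frac{ed^2s\varphi}{\ell}\Big)^{\ell k}\le e^{-\ell k}\le N^{-2k}.$$

Take a union bound over all client sets. With probability at least $1-2/N$, every set $X$ of at most $s$ clients satisfies $|\bigcup_{j\in X}I'(j)|\ge\sum_{j\in X}(|I'(j)|-\ell)$. Hall's theorem, applied to the clients with $|I'(j)|>\ell$, gives (a).

For (b), let $X$ be the set of clients with $|I'(j)\cap F|>2\ell$. If $|X|\ge s$, then applying (a) to $s$ of them gives $s$ disjoint subsets of $F$, each of size greater than $\ell$. This is impossible. So (a) applies to $X$. Intersect the resulting sets with $F$, and put $P_j=\emptyset$ for $j\notin X$. □

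## Appendix B. Proof of Theorem 3

Let $T$ be the integer part in the statement. We may assume $T\ge1$. Let $h=\lceil2\ln N\rceil$, let $q$ be a prime in $[32h,64h]$, and put

$$\varepsilon=e^{-2T},\qquad D=\lceil16qe^T\rceil,\qquad R=\lceil3KDq^2/\varepsilon\rceil,\qquad k_t=q^2R^t,\qquad n_t=Dk_t.$$

**The instance.** There is a facility $i_0$ with opening cost 0. There is a set $H=\mathbb F_q^2$ of *heavy* facilities, each with opening cost $1/q$. For $t=1,\dots,T$ and $a\in\mathbb F_q$, let $H_{ta}$ be the line $\{(u,tu+a):u\in\mathbb F_q\}$. For each $t$ and $a$ there is also a separate set $L_{ta}$ of $k_t$ *light* facilities, each with opening cost $1/(Tk_t)$. Write $L_t=\bigcup_aL_{ta}$.

There are $n_t$ clients of *class* $t$. Independently for each $a$, such a client $j$ chooses $H_{ta}$ or $L_{ta}$ by a fair coin, and then a uniform member of the chosen set. These $q$ facilities form its set $I(j)$ of *neighbours*. We set $c_{ij}=0$ for $i\in I(j)$, and $c_{ij}=1/(\varepsilon Tn_t)$ otherwise.

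We have $m\le n\le2Dq^2R^T\le R^{2T}$. Moreover,

$$2T\ln R\le2T\ln K+6T^2+O(T\ln\ln N)\le\big(\tfrac78+o(1)\big)\ln N.$$

So $m,n\le N$ for large $N$. With probability $1-o(1)$, uniformly in $K$, the following three properties hold.

(B1) Every client has at least $3q/8$ light neighbours.

(B2) Any set of at most $R^t$ clients of class $t$ has pairwise disjoint sets $P_j$ of light neighbours, where $P_j$ omits at most $h$ light neighbours of $j$.

(B3) If the neighbours of a random client of class $t$ avoid a set $O\subseteq H\cup L_t$ with probability at least $e^{-T}$, then at least $n_te^{-T}/2$ clients of class $t$ have no neighbour in $O$.

Indeed, (B1) fails for a given client with probability at most $e^{-q/32}\le N^{-2}$. Property (B2) is Lemma 3(a) with $d=q$, $\varphi=1/k_t$, $s=R^t$ and $\ell=h$, where heavy neighbours count as blanks. Property (B3) fails for a given $t$ and $O$ with probability at most $e^{-2qk_t}$, and there are at most $2^{2qk_t}$ sets $O$. We fix an instance with all three properties.

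**The optimum is at least $T/16$.** Let $O$ be a set of open facilities with $f(O)<T/16$.

Suppose that $\nu$ classes $t$ have a line $H_{ta}$ with more than $q/2$ points in $O$. Lines of different classes meet in one point, and $\nu\le T\le q/2$. Hence $|O\cap H|\ge\nu q/2-\binom\nu2\ge\nu q/4$, which forces $\nu<T/4$. Also, fewer than $T/4$ classes have $f(O\cap L_t)>1/4$.

At least $T/2$ classes are of neither kind. For such a class $t$, a random client avoids $O$ with probability $\prod_a(1-z_a)$, where

$$z_a=\frac{|O\cap H_{ta}|}{2q}+\frac{|O\cap L_{ta}|}{2k_t}\le\frac34,\qquad2\sum_az_a=f(O\cap H)+Tf(O\cap L_t)\le T.$$

Since $1-z\ge e^{-2z}$ on $[0,3/4]$, this probability is at least $e^{-T}$. By (B3), the total assignment cost is at least

$$\frac T2\cdot\frac{e^{-T}}{2\varepsilon T}=\frac{e^T}4>\frac T{16}.$$

**A fractional point of cost 19.** Put $y_{i_0}=1$, and $y_i=9/q$ for $i\ne i_0$. Put $x_{i_0j}=\varepsilon$ and $x_{ij}=(1-\varepsilon)/q$ for $i\in I(j)$, with all other $x_{ij}$ zero. The heavy facilities, the light facilities and the assignments cost 9, 9 and 1, respectively. It remains to show that this point satisfies an arbitrary member (4) of $\mathcal C_K$.

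For $j\in J$ and $z\in\{1,\dots,K\}$, let $A_{jz}=\{i:\alpha_{ij}\ge z\}$. We construct a random set $O\ni i_0$ such that $\Pr[i\in O]\le y_i$ for all $i$, and

$$\sum_{j,z}\Big(\Pr[O\cap A_{jz}\ne\emptyset]-\sum_{i\in A_{jz}}x_{ij}\Big)\ge0. \tag{11}$$

This suffices, because (11) and (5) give $\alpha^Tx\le\mathbb E\sum_j\max_{i\in O}\alpha_{ij}\le\beta^Ty+\gamma$.

Let $\mu_{jz}=|A_{jz}\cap I(j)|/q$. Call the pair $(j,z)$ *critical* if $i_0\notin A_{jz}$ and $\mu_{jz}>7/8$, and call a client critical if it occurs in a critical pair. Let $t^*$ be the largest $t$ for which class $t$ has more than $R^t$ critical clients, with $t^*=0$ if there is none. We form $O$ in three steps.

1. Open $i_0$, and open every other facility independently with probability $3/q$.
2. If $t^*\ge1$, choose $a\in\mathbb F_q$ uniformly and open $H_{t^*a}\cup L_{t^*a}$.
3. For each $t>t^*$, apply (B2) to the critical clients of class $t$. For each such client $j$, take the largest $z$ with $(j,z)$ critical, and open a uniform member of $A_{jz}\cap P_j$.

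The sets used in Step 3 are disjoint, and each has size at least $3q/8-q/8-h>q/5$. So each $i\ne i_0$ is opened with probability at most $(3+1+5)/q=y_i$.

Now consider the terms of (11). The term of a non-critical pair is non-negative by Step 1, since $1-e^{-3\mu}\ge\mu$ for $0\le\mu\le7/8$. The term of a critical pair in a class $t>t^*$ is non-negative by Step 3, since the sets $A_{jz}$ of a client are nested. If $t^*=0$, we are done.

Otherwise, Step 2 meets the set $A_{jz}$ of a critical pair in class $t^*$ with probability at least $\mu_{jz}$. Its term is thus at least $\varepsilon\mu_{jz}$, and these terms total at least $\frac78\varepsilon R^{t^*}$. The terms of the classes $t<t^*$ total at least

$$-K\sum_{t<t^*}n_t\ge-2KDq^2R^{t^*-1}\ge-\tfrac23\varepsilon R^{t^*}.$$

This proves (11). The gap is therefore at least $T/(16\cdot19)=T/304$. □

## Appendix C. Proof of Theorem 5

Fix $\eta\le1/8$ with $1/\eta$ a positive integer, and let $n=N$ be large. Put

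$$h=\lceil2\ln n\rceil,\quad T=\frac r\eta,\quad W=\frac{8h^2T}{\eta^2},\quad R=\frac{32rW}{\eta^2},\quad d_t=R^t,\quad k=R^{4T},\quad\lambda=\frac{1+4\eta}{1-4\eta}+2\eta.$$

**The graph and the fractional point.** The facilities are $i_0$ and $T$ disjoint classes $I_1,\dots,I_T$, each of size $k$. Thus $m=Tk+1=\exp(O(r\ln\ln n))=n^{o(1)}$. Each client $j$ independently chooses a uniform $d_t$-subset of each $I_t$. The union of these subsets is its set $I(j)$ of neighbours.

For $i\in I_t$, let $\bar y_i=1/(Td_t)$. We call $\bar y(A)$ the *mass* of a set $A$. Each $I(j)$ has mass 1, and $I_t$ has mass $Y_t=k/(Td_t)\ge1$. Our LP point has $y_{i_0}=1$ and $y_i=\lambda\bar y_i$ for $i\ne i_0$. It has $x_{ij}=\bar y_i$ for $i\in I(j)$, with all other $x_{ij}$ zero.

To *share out* a set of facilities is to give each of its members to at most one client having it as a neighbour. The *loss* of a client is the mass of its neighbours in the set that it does not receive. Put $\kappa(O)=\sum_td_t|O\cap I_t|/k$. With probability $1-o(1)$, the following hold.

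(C1) Every subset of $I_t$ of mass at most $\eta^2Y_t/32$ can be shared out with all losses at most $2\eta/T$.

(C2) Every subset of $I_t$ of mass at most 1 can be shared out with all losses at most $2hY_t/k$.

(C3) If $\kappa(O)\le(1-\eta)^3\ln n$, then at least $(1-\eta)n\exp(-\kappa(O)/(1-\eta)^2)$ clients have no neighbour in $O$.

For the first two, apply Lemma 3(b) with $d=d_t$, $\varphi=2/k$ and $s=\lfloor\ell k/(16d_t^2)\rfloor$. This covers all sets of size at most $\ell^2k/(32d_t^2)$. Taking $\ell=\eta d_t$ gives (C1). Taking $\ell=h$ gives (C2), because $k\ge32Td_T^3$.

For (C3), put $z_t=|O\cap I_t|/((1-\eta)k)$. We have $d_t\le\eta k$ and $z_t\le(\ln n)/d_t\le\eta$. So a client avoids $O$ with probability at least

$$\prod_t(1-z_t)^{d_t}\ge\exp\big(-\kappa(O)/(1-\eta)^2\big)\ge n^{\eta-1}.$$

Hence (C3) fails with probability at most $2^m\exp(-\eta^2n^\eta/2)=o(1)$. We fix a graph with all three properties.

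**Reduction to a rounding problem.** Consider a member of $\mathcal D_r$, in the notation of Definition 1. Partition the base facilities with $\hat\beta_p>0$ into at most $r$ *groups* $G_g$ according to their coefficient, and put

$$\Lambda_g=\sum_{i\ne i_0}\bar y_i\,|S(i)\cap G_g|.$$

For $i\in I(j)$, choose $p(i,j)\in S(i)$ with $\hat\alpha_{p(i,j),j}=\alpha_{ij}$. The *level sets* of $j$ are the nested sets $\{i\in I(j):\alpha_{ij}>z\}$ for $z\ge0$. A set $Q\subseteq B$ *serves* a level set $A$ of $j$ if $p(i,j)\in Q$ for some $i\in A$. We construct a random $Q\supseteq S(i_0)$ such that

$$\mathbb E\,|(Q\setminus S(i_0))\cap G_g|\le\lambda\Lambda_g\quad\text{for every group }G_g, \tag{12}$$

$$\Pr[Q\text{ serves }A]\ge\bar y(A)\quad\text{for every level set }A\text{ of every client}. \tag{13}$$

Integrating (13) over $z$, and then using the validity of the base inequality and (12), gives

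$$\alpha^Tx\le\mathbb E\sum_j\max_{p\in Q}\hat\alpha_{pj}\le\mathbb E\,\hat\beta(Q)+\gamma\le\beta^Ty+\gamma.$$

So the construction will show that our point satisfies $\mathcal D_r$.

**Classifying the neighbours.** Call $G_g$ *scarce* for $t$ if $\Lambda_g\le\eta^2Y_t/(32r)$, and *abundant* for $t$ if $\Lambda_g\ge WY_t$. Since $Y_t/Y_{t+1}=R$, each group is neither for at most one $t$. Call these values of $t$ *exceptional*; there are at most $r$ of them.

For exceptional $t$, let $F_t=I_t$, and give its members to nobody. For other $t$, let $F_t$ consist of those $i\in I_t$ for which $S(i)$ meets a group that is scarce for $t$. This set has mass at most $\eta^2Y_t/32$, and we share it out by (C1). Let $F=\bigcup_tF_t$, and put

$$U_{pt}=\{i\in I_t\setminus F:\ p\in S(i)\}.$$

If $p\in G_g$ and $U_{pt}\ne\emptyset$, then $G_g$ is abundant for $t$.

Let $Q_0$ consist of $S(i_0)$, all $p$ with $\hat\beta_p=0$, and all $p$ for which some $U_{pt}$ has mass greater than 1. For $p\notin Q_0$, share out each $U_{pt}$ separately, by (C2).

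Consider a neighbour $i\in I(j)\cap I_t$ with $p=p(i,j)\notin Q_0$. If $i\in F$, we say that $j$ *owns* $i$ if it received $i$ from $F_t$; otherwise $i$ is an *$F$-stray* of $j$. If $i\notin F$, we say that $j$ owns $i$ if it received $i$ from $U_{pt}$; otherwise $i$ is a *$U$-stray* of $j$.

The $F$-strays of $j$ have mass at most $r/T+2\eta=3\eta$. For fixed $p\in G_g$, the $U$-strays of $j$ with $p(i,j)=p$ have mass at most

$$\sum_{t:\,WY_t\le\Lambda_g}\frac{2hY_t}k\le\frac{4h\Lambda_g}{Wk}\le\frac\eta h\cdot\frac{\eta\Lambda_g}m. \tag{14}$$

Here we summed a geometric series and used $m\le2Tk$.

**The random set.** Let $\omega_j$ be the mass of the neighbours owned by $j$, and let $\theta_j=\max\{\omega_j,1-4\eta\}$. Start from $Q=Q_0$ and perform the following steps, with all draws independent.

1. Each client $j$ draws at most one neighbour that it owns, choosing $i$ with probability $\bar y_i/\theta_j$. It adds $S(i)$ to $Q$ if $i\in F$, and adds $p(i,j)$ otherwise. Each $i\in F$ without an owner adds $S(i)$ with probability $\bar y_i$.
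2. Each $i\in F$ adds $S(i)$ with probability $4\eta\bar y_i/(1-4\eta)$.
3. For each group $G_g$, each $p\in G_g$ is added with probability $\min\{1,\eta\Lambda_g/m\}$.
4. For each client $j$, consider the smallest level set, if any, whose $U$-strays have mass greater than $\eta$. If it is not yet served, add $p(i,j)$ for one of its $U$-strays $i$.

By (14), Step 3 fails to serve a level set whose $U$-strays have mass $u$ with probability at most $e^{-hu/\eta}$.

**Proof of (12).** We charge the members of $Q_0\setminus S(i_0)$ that lie in a group, and the additions in Steps 1 and 2, to pairs $(i,p)$ with $p\in S(i)$.

- If $i\in F$, then $i$ has at most one owner. So the pair is charged at most $\bar y_i(1+4\eta)/(1-4\eta)$ in expectation.
- If $i\notin F$ and $p\notin Q_0$, only the client that received $i$ from $U_{pt}$ can use the pair. It does so with probability at most $\bar y_i/(1-4\eta)$.
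- If $i\notin F$ and $p\in Q_0$, the pair is not used in Steps 1 and 2. Charging it $\bar y_i$ pays for each $p$ that was included because some $U_{pt}$ has mass greater than 1.

For the group $G_g$, these charges total at most $\Lambda_g(1+4\eta)/(1-4\eta)$. Step 3 contributes at most $\eta\Lambda_g$, because $|B|\le m$. Step 4 makes at most $ne^{-h}\le1/n$ additions in expectation. It affects only groups that are abundant for some $t$, and these satisfy $\eta\Lambda_g\ge1/n$. This proves (12).

**Proof of (13).** Let $A$ be a level set of $j$. If $p(i,j)\in Q_0$ for some $i\in A$, there is nothing to prove. Otherwise, let $a$, $b$ and $u$ be the masses of the owned neighbours, $F$-strays and $U$-strays in $A$, so that $\bar y(A)=a+b+u$. If $u>\eta$, Step 4 ensures that $A$ is served. So assume $u\le\eta$. Then

$$b+u\le\min\{4\eta,\ 1-\omega_j\}=1-\theta_j.$$

The draw of $j$ fails to serve $A$ with probability at most $1-a/\theta_j$. Each $F$-stray $i$ of $j$ takes part in exactly one other draw of Step 1, where it is chosen with probability at least $\bar y_i$. Hence these draws and Step 2 miss all $F$-strays in $A$ with probability at most $e^{-b/(1-4\eta)}$. By independence, $A$ is unserved with probability at most

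$$\Big(1-\frac a{\theta_j}\Big)\exp\Big(-\frac b{1-4\eta}-\frac{hu}\eta\Big)\le\Big(1-\frac a{\theta_j}\Big)(1-b-u)\le1-a-b-u.$$

The first inequality uses $h/\eta\ge1/(1-4\eta)$ and $e^{-s/(1-s)}\le1-s$, with $s=b+u\le4\eta$. The second uses $1-b-u\ge\theta_j$. This proves (13).

**General costs.** Let $f_{i_0}=0$ and $f_i=d_t/k$ for $i\in I_t$, so that $f(O)=\kappa(O)$. Let $c_{ij}=0$ for $i\in I(j)$, and $c_{ij}=\ln n$ otherwise. Our point costs $\lambda$, while (C3) gives $\mathrm{OPT}\ge(1-\eta)^3\ln n$.

**Metric costs.** Put $\tau=\alpha_*-1$, and multiply the above opening costs by $\tau n$. Let $c_{ij}=1$ for $i\in I(j)$, and $c_{ij}=3$ otherwise. This extends to a metric, with distance 2 between any two facilities and between any two clients. Our point costs $(1+\lambda\tau)n\le\lambda\alpha_*n$.

A set $O$ with $\kappa(O)>(1-\eta)^3\ln n$ costs more than $\alpha_*^2n$ when $n$ is large. For any other $O$, put $v=\kappa(O)/(1-\eta)^2$. By (C3), its total cost is at least

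$$(1-\eta)^2\,n\,(\tau v+1+2e^{-v})\ge(1-\eta)^2\alpha_*^2\,n,$$

since the minimum over $v$ is attained at $v=\alpha_*$. The gap is thus at least $(1-\eta)^2\alpha_*/\lambda$.

As $\eta\to0$ we have $\lambda\to1$, and both lower bounds follow. □
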